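# Structured Robust Euclidean Distance Geometry at Any Rank: Sharp Outlier Threshold and Minimax Spectral Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Euclidean distance matrix* (EDM) records the squared distances within a point configuration. We study the recovery of $T$ points from their distances to $m$ random anchors, when the distances among anchors are exact and an adversary corrupts a fraction $\alpha$ of the distances of every other point. Kundu, Tasissa and Cai treated $\mu$-incoherent EDMs of rank $d+2$ and condition number $\kappa$, for $\alpha\lesssim 1/(d\mu^2\kappa^2)$. We give a semidefinite program that recovers these configurations exactly for $\alpha<1/(2\mu(d+2))$, from a number of anchors independent of $T$ and $\kappa$. The constant $1/2$ and the number of anchors are asymptotically sharp. Our main theorem also removes the rank assumption. If the configuration has ridge coherence $L$ at level $\lambda$, with $2\alpha L<1$, and there are enough anchors, the Gram matrix is recovered with spectral error $O\big(\lambda L(\alpha+\frac{\log m}{m})/(1-2\alpha L)\big)$. We prove a matching minimax lower bound. No trusted central node is needed, and the number of outliers per anchor is unrestricted.

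## 1 Introduction

Sensor localization, molecular conformation and manifold learning all require coordinates to be computed from distances. This is the *Euclidean distance geometry* (EDG) problem. Measuring every pair is often too expensive, so one measures only the distances to a few *anchors*. The other points are called *targets*, and some of their measurements may be grossly wrong.

Kundu, Tasissa and Cai [1] proved a recovery guarantee for this model. They assume that the EDM $D$ has rank $d+2$ and is $\mu$-incoherent, that one central anchor makes no errors, and that the outliers fill at most a fraction $\alpha$ of each row and column of the anchor–target block. Their main theorem recovers the Gram matrix to any prescribed spectral accuracy when
$$
\alpha\lesssim\frac1{(d+2)\mu^2\kappa(D)^2},\qquad m\gtrsim \mu(d+2)\sqrt{T/m}\,\log d. \tag{1}
$$
Since $\kappa(D)\ge d+1$ (Lemma 1), the first condition allows at most $\alpha=O(\mu^{-2}d^{-3})$. The second makes $m$ grow like $T^{1/3}$. Moreover, a small generic perturbation of the points in a high-dimensional space destroys the low rank on which both conditions depend.

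We determine how many outliers and anchors this model really allows, and extend the guarantee to configurations of any rank. The extension is the main difficulty. Without low rank, each target retains a small error, and the adversary can try to align the errors of different targets. Separate bounds for the targets then control only the Frobenius norm. We decode the targets jointly, using the fact that random anchors reveal an upper bound on the covariance of the targets.

**Related work.** The anchor–target model with outliers was studied empirically in [2]. For a fully observed EDM, Deng and Wang [3] tolerate a fraction of order $1/(\mu d\kappa^2)$, where $\mu$ and $\kappa$ refer to the Gram matrix. Robust PCA [4] reaches order $1/(\mu d)$ for fully observed matrices, and robust CUR decomposition [5] applies it to sampled rows and columns. Fan [6] and Bhore, Dey, de Mesmay and Newman [7] recently gave approximation schemes for minimizing the number of violated distances in fixed dimension, and hardness results in unbounded dimension. Those works concern fitting a complete table of distances.

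Locating one target from known anchors is a robust regression problem, and reflection is a classical obstruction to it; see Zhong et al. [8] for localization with malicious anchors. When the anchors' leverage scores are below $1/(2k)$, $\ell_1$ regression corrects $k$ errors, by the argument for Logan's phenomenon [9]. This classical fact could replace our program in the noiseless, exactly low-rank case. Without outliers, spectral bounds for Nyström approximation in terms of ridge leverage were developed by Bach [10], Alaoui and Mahoney [11], and Musco and Musco [12]. We show that a bound of the same order survives adversarial outliers up to the identifiability threshold.

Our program follows the practice of turning an identifiability proof under a moment bound into a semidefinite relaxation [13, 14]. Its sparsity constraint is a familiar necessary condition for bounded factor width, in the sense of [15]. The sampling lemma uses the methods of Tropp [16], Minsker [17], and Gross and Nesme [18]. The reweighting in Theorem 5 is an idea of Cohen et al. [19].

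**Main contributions.**

- We bound the errors in the Gram matrix and the configuration without any rank assumption, condition number, central node or row sparsity (Theorems 1 and 2). Dense noise is allowed.
- We prove matching lower bounds. They give the phase transition for the model of [1] and the minimax spectral error at arbitrary rank (Theorems 3 and 4).
- We show that the coherence assumption can also be dropped if a small fraction of targets is given up (Theorem 5).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\operatorname{Diag}(Z)$ for the diagonal part of $Z$. The vectors $e_i$ form the standard basis. For a $T\times T$ matrix $D$, the incoherence $\mu(D)$ is $T/\operatorname{rank}D$ times the largest diagonal entry of the orthogonal projection onto its column space. The condition number $\kappa(D)$ is the ratio of its extreme nonzero singular values. For $0<\tau<1$, put
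$$h(\tau)=1-\tau+\tau\log\tau\ \ge\ (1-\tau)^2/2 .$$

**Structured measurements.** Let $P^\star=[p_1,\dots,p_T]$ affinely span $\mathbb R^d$. The dimension $d$ is unknown and may be as large as $T-1$. Let $D_{ij}=\|p_i-p_j\|^2$. The anchor set $\mathcal I$ is a uniformly random $m$-subset of $[T]$, and its complement $\mathcal J$ contains the $n=T-m$ targets. We observe
$$E=D(\mathcal I,\mathcal I),\qquad F=D(\mathcal I,\mathcal J)+S^\star+N^\star .$$
Each column of $S^\star$ has at most $k$ nonzero entries, where $k$ is an integer, and we put $\alpha=k/m$. The dense noise satisfies $|N^\star_{ij}|\le\nu$. Both matrices may depend arbitrarily on the configuration and the anchors.

**Anchor-centric coordinates.** As in [1], we place the origin at the centroid of the anchors and seek $X^\star=P^{\star\top}P^\star$. Double centering of $E$ gives the anchor Gram matrix $A$. Factor it as $A=P_1^\top P_1$, where $P_1=[a_i]_{i\in\mathcal I}$ has $r=\operatorname{rank}A$ rows, and let $\Sigma=P_1P_1^\top\succ0$.

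After an orthogonal change of coordinates, anchor $i$ is $(a_i,0)\in\mathbb R^r\times\mathbb R^{d-r}$. Let $P_\parallel$ and $P_\perp$ be the first $r$ and the last $d-r$ rows of $P^\star$, and let $x_j^\star$ be column $j$ of $P_\parallel$. The observable numbers $Y_{ij}=(\|a_i\|^2-F_{ij})/2$ satisfy
$$
Y_{ij}=t_j^\star+a_i^\top x_j^\star+s^\star_{ij}-\tfrac12N^\star_{ij},\qquad t_j^\star=-\tfrac12\|p_j\|^2,\quad s^\star_{ij}=-\tfrac12S^\star_{ij}. \tag{2}
$$

## 3 Proposed approach

We relax sparsity using the convex cone
$$\mathcal K_k=\{Z\succeq0:\ Z\preceq k\operatorname{Diag}(Z)\},$$
which contains $ss^\top$ for every $k$-sparse vector $s$.

Each target $j$ receives a matrix variable $M_j$. It stands for $\xi\xi^\top$, where $\xi=(1,t,x,s)\in\mathbb R\times\mathbb R\times\mathbb R^r\times\mathbb R^m$ is a candidate explanation of (2). Superscripts $0,t,x,s$ select its blocks. With $g_{ij}=(Y_{ij},-1,-a_i,-e_i)$, we minimize $c\ge0$ subject to
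$$M_j\succeq0,\qquad M_j^{00}=1\qquad(j\in\mathcal J),\tag{3a}$$
$$M_j^{ss}\in\mathcal K_k\qquad(j\in\mathcal J),\tag{3b}$$
$$\sum_{j\in\mathcal J}g_{ij}^\top M_jg_{ij}\le n\nu^2/4\qquad(i\in\mathcal I),\tag{3c}$$
$$\Sigma+\sum_{j\in\mathcal J}M_j^{xx}\preceq c\,(\Sigma+\rho I).\tag{3d}$$

> **Algorithm 1: Joint outlier removal**
>
> **Input:** $E$, $F$, $k$, $\nu$, and a parameter $\theta\in(2\alpha,1)$.
>
> 1. Compute $P_1$, $\Sigma$ and $Y$.
> 2. Take the smallest $\rho\ge\nu m$ such that $2k\big(\frac1m+a_i^\top(\Sigma+\rho I)^{-1}a_i\big)\le\theta$ for all $i\in\mathcal I$.
> 3. Solve (3), and set $\hat P_2=[M_j^{x0}]_{j\in\mathcal J}$.
>
> **Output:** $\hat P=[P_1,\hat P_2]$ and $\hat X=\hat P^\top\hat P$.

**Phase I.** Step 2 chooses a scale at which any $2k$ anchors have total ridge leverage below one. Step 3 removes the outliers. Constraint (3d) requires the corrected targets to have a covariance dominated by a multiple of the regularized anchor covariance. This prevents their errors from aligning.

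**Phase II.** With $\hat B=P_1^\top\hat P_2$, the target block of $\hat X$ equals $\hat B^\top A^\dagger\hat B$. The output is therefore a Nyström extension, as in [1].

**Computational complexity.** Program (3) has $n$ matrix variables of order $O(m)$. We state guarantees for exact solutions and, as is customary, count solving a semidefinite program as a polynomial-time step. Appendix B reduces the cost to $T\cdot\operatorname{poly}(m,\log T)$ while losing only a constant factor in the error.

**Limitations.** We retain the assumption that $E$ is exact. Our optimality statements concern $\nu=0$ and the worst case over a coherence class; particular configurations can tolerate more outliers. The results are theoretical, and we report no experiments.

### 3.1 Theoretical results

The following quantity replaces both rank and incoherence.

**Definition 1 (ridge coherence, cf. [10, 11]).** Let $u_i=(1,p_i)$, $\Lambda=\operatorname{diag}(0,I_d)$, and $H_\lambda=\sum_{i=1}^Tu_iu_i^\top+\lambda\Lambda$ for $\lambda\ge0$. Define
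$$\ell_i(\lambda)=u_i^\top H_\lambda^{-1}u_i,\qquad L_\lambda=T\max_i\ell_i(\lambda),\qquad d_\lambda=\sum_i\ell_i(\lambda).$$

These numbers are invariant under rigid motions. In principal coordinates about the centroid of all points,
$$\ell_i(\lambda)=\frac1T+\sum_{l=1}^d\frac{p_{il}^2}{\sigma_l+\lambda},\tag{4}$$
where $\sigma_1\ge\dots\ge\sigma_d$ are the nonzero eigenvalues of the centered Gram matrix.

**Theorem 1 (Gram matrix).** *Let $P^\star$ be any configuration, let $\lambda\ge0$ and $L\ge L_\lambda$, and suppose that $2\alpha L\le\theta\tau$ with $\theta,\tau\in(0,1)$. With probability at least $1-8d_\lambda e^{-mh(\tau)/L}$ over the anchors, Algorithm 1 satisfies*
$$\|\hat X-X^\star\|\le\frac{13\max\{\lambda,\nu T\}}{\tau(1-\theta)}$$
*simultaneously for all allowed $S^\star$ and $N^\star$.*

**Theorem 2 (point configuration).** *On the same event, there is a matrix $O\in\mathbb R^{d\times r}$ with orthonormal columns such that*
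$$\|P^\star-O\hat P\|^2\le\frac{13\max\{\lambda,\nu T\}}{\tau(1-\theta)}.$$

The algorithm is not given $\lambda$, $L$ or $\tau$.

In the setting of [1], we may take $\lambda=\nu=0$ and $L=\mu(D)(d+2)$, by Lemma 1. Recovery is then exact. For example, $\theta=\tau=1/2$ gives exact recovery with probability at least $1-\delta$ when
$$\alpha\le\frac1{8\mu(d+2)},\qquad m\ge8\mu(d+2)\log\frac{8(d+1)}\delta .$$
Compared with (1), this gains a factor of order $\mu\kappa^2\ge\mu(d+1)^2$ in $\alpha$ and removes the factor $\sqrt{T/m}$. Other choices of $\theta$ and $\tau$ reach the boundary of what is possible.

**Theorem 3 (sharp phase transition).** *Fix $\mu>1$, $\beta>0$ and $\epsilon\in(0,1)$, and let $d\to\infty$. Put $L=\mu(d+2)$, $k=\lfloor\beta m/(2L)\rfloor$ and $\nu=0$. Consider configurations in $\mathbb R^d$ with $\operatorname{rank}D=d+2$ and $\mu(D)\le\mu$.*

*(a) If $\beta<1$ and $m\ge(1+\epsilon)L\log d/h(\beta)$, then Algorithm 1, with a suitable $\theta$, recovers each such configuration exactly with probability $1-o(1)$.*

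*(b) Suppose that $\beta>1$, or that $\beta<1$ and $m\le(1-\epsilon)L\log d/h(\beta)$. For all sufficiently large even $T$, every estimator fails to recover $X^\star$ with probability $1-o(1)$ on some such configuration. This holds even if one anchor is known to be error-free and each row has at most $\alpha n$ outliers.*

**Theorem 4 (minimax error at any rank).** *Let $\lambda>0$, $L\ge8$, $m\ge2$ and $\nu=0$. Suppose that $\beta:=2\alpha L\le1-1/L$ and $m\ge32L\log m/(1-\beta)^2$. Put*
$$\mathcal R=\lambda\left(\frac{\beta}{1-\beta}+\frac{L\log m}{m}\right).$$
*Consider configurations of any dimension with $L_\lambda\le L$. There are absolute constants $C_1,C_2>0$ with the following properties.*

*(a) Algorithm 1, with a suitable $\theta$, has $\|\hat X-X^\star\|\le C_1\mathcal R$ with probability at least $1-1/m$.*

*(b) For all sufficiently large even $T$, every estimator has $\|\hat X-X^\star\|\ge C_2\mathcal R$ with probability at least $3/4$, for some such configuration and some adversary.*

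To illustrate, suppose that all points lie within distance $\delta$ of a principal flat, and that their projections onto it have $L_0\le L'$. Then (4) gives $L_\lambda\le L'+T\delta^2/\lambda$. Taking $\lambda=T\delta^2/L'$, we obtain error $O\big(T\delta^2(\alpha+\frac{\log m}m)\big)$ for $\alpha\lesssim1/L'$ and $m\gtrsim L'\log m$. Neither the diameter nor the ambient dimension appears.

The last result replaces the maximum $L_\lambda$ by the average $d_\lambda$.

**Theorem 5 (no coherence assumption).** *Let $P^\star$ be any configuration. Let $\nu=0$, $\lambda>0$, $\epsilon\in(0,1)$ and $\alpha\le\epsilon/(8d_\lambda)$. A weighted version of Algorithm 1, given $\lambda$ and $\epsilon$, has the following property with probability at least $1-8d_\lambda e^{-\epsilon m/(8d_\lambda)}$. For every allowed $S^\star$, there exists a set $\mathcal G$ of at least $n-3\epsilon T$ targets with*
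$$\|\hat X(\mathcal G,\mathcal G)-X^\star(\mathcal G,\mathcal G)\|\le34\lambda .$$
*Here both Gram matrices are taken about a weighted centroid of the anchors computed by the algorithm.*

By (4), any $\lambda\ge\frac1q\sum_{l>q}\sigma_l$ has $d_\lambda\le2q+1$. Thus Theorem 5 gives a guarantee in terms of the spectrum alone.

## 4 Conclusion

In the anchor–target model, the worst-case tolerance to outliers is governed by the condition $2\alpha L<1$. Below this threshold, one semidefinite program recovers low-rank configurations exactly and general configurations with minimax spectral error. Two remaining questions are whether a first-order method achieves the same guarantee, and what the optimal spectral error is when the anchor block is also corrupted.

## References

[1] C. Kundu, A. Tasissa, H. Cai. A dual basis approach for structured robust Euclidean distance geometry. arXiv:2505.18414, 2025.

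[2] C. Kundu, A. Tasissa, H. Cai. Structured sampling for robust Euclidean distance geometry. arXiv:2412.10664, 2024.

[3] T. Deng, T. Wang. Robust multi-dimensional scaling via accelerated alternating projections. arXiv:2501.02208, 2025.

[4] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, P. Jain. Non-convex robust PCA. NeurIPS, 2014.

[5] H. Cai, K. Hamm, L. Huang, D. Needell. Robust CUR decomposition: theory and imaging applications. *SIAM J. Imaging Sci.*, 2021.

[6] C. Fan. The approximation complexity of Euclidean metric repair. arXiv:2611.40693, 2026.

[7] S. Bhore, D. Dey, A. de Mesmay, A. Newman. Fitting Euclidean distances with minimum disagreements. arXiv:2612.07493, 2026.

[8] S. Zhong, M. Jadliwala, S. Upadhyaya, C. Qiao. Towards a theory of robust localization against malicious beacon nodes. INFOCOM, 2008.

[9] D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.

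[10] F. Bach. Sharp analysis of low-rank kernel matrix approximations. COLT, 2013.

[11] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.

[12] C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.

[13] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.

[14] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.

[15] E. Boman, D. Chen, O. Parekh, S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra Appl.*, 2005.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[17] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.

[18] D. Gross, V. Nesme. Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738, 2010.

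[19] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[20] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

---

# Supplementary material

## A Proofs

We first prove lemmas on coherence, perturbation, sampling and indistinguishability, and then deduce the theorems.

### A.1 Technical lemmas

#### A.1.1 Coherence and condition number

**Lemma 1.** *(i) The scores $\ell_i(\lambda)$ are invariant under rigid motions and nonincreasing in $\lambda$. Moreover $1\le d_\lambda\le L_\lambda$, $d_0=d+1$, and $L_{z\lambda}\le L_\lambda/z$ for $0<z\le1$.*

*(ii) If $\operatorname{rank}D=d+2$, then $L_0\le\mu(D)(d+2)$ and $\kappa(D)\ge d+1$.*

*Proof.* A rigid motion replaces each $u_i$ by $Bu_i$, where $B$ is invertible and $B\Lambda B^\top=\Lambda$. This proves invariance and hence (4). The rest of (i) follows from (4).

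For (ii), let $V$ have rows $(1,p_i^\top,\|p_i\|^2)$. Then $D=VCV^\top$ for an invertible matrix $C$. So $D$ has rank $d+2$ exactly when $V$ does, and in that case their column spaces agree. The scores $\ell_i(0)$ are the diagonal entries of the projection onto a subspace of this column space, which gives the first inequality.

The matrix $D$ has trace zero and is negative semidefinite on $\mathbf 1^\perp$. It therefore has one positive eigenvalue, equal to the sum of the moduli of its $d+1$ negative eigenvalues. This gives the second inequality. ∎

#### A.1.2 Perturbation analysis

**Lemma 2.** *Suppose that $VV^\top\in\mathcal K_k$. This remains true after rescaling the rows of $V$. If $V'$ differs from $V$ in at most $k'$ rows, then $V'V'^\top\in\mathcal K_{k+k'}$. Finally, $\|V\|$ is at most $\sqrt k$ times the largest row norm of $V$.*

*Proof.* Let $\bar V$ consist of the nonzero rows of $V$, normalized to unit vectors $\bar v_i$. The condition $VV^\top\in\mathcal K_k$ is equivalent to $\bar V\bar V^\top\preceq kI$, and hence to $\sum_i\bar v_i\bar v_i^\top\preceq kI$. Rescaling rows can only delete terms from this sum. Changing $k'$ rows deletes some terms and adds at most $k'$ terms of norm one. The last claim follows from $VV^\top\preceq k\operatorname{Diag}(VV^\top)$. ∎

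The next lemma is the central estimate. We allow weights on the anchors for use in Theorem 5; elsewhere they equal one. The origin is placed at the weighted centroid of the anchors, and (2) is formed in these coordinates.

**Lemma 3.** *Let $\omega\in[0,1]^{\mathcal I}$ satisfy $\bar\omega=\sum_i\omega_i>0$ and $\sum_i\omega_ia_i=0$. Let $\rho\ge0$ and $W=\sum_i\omega_ia_ia_i^\top+\rho I\succ0$. Assume that*
$$2k\,\omega_i\big(1/\bar\omega+a_i^\top W^{-1}a_i\big)\le\theta<1\qquad(i\in\mathcal I).\tag{5}$$
*Let $\mathcal G$ be a set of $n'$ targets, and let $(M_j)_{j\in\mathcal G}$ satisfy (3a)–(3c) with $\mathcal G,n'$ in place of $\mathcal J,n$. If*
$$\sum_{j\in\mathcal G}M_j^{xx}\preceq cW\quad\text{and}\quad\sum_{j\in\mathcal G}x_j^\star x_j^{\star\top}\preceq cW,$$
*then*
$$\big\|W^{1/2}[M_j^{x0}-x_j^\star]_{j\in\mathcal G}\big\|\le\frac{2\big(\rho\sqrt c+2\nu\sqrt{mn'}\big)}{1-\theta}.$$

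*Proof.* Since $M_j^{00}=1$, we can write $M_j=\Xi_j\Xi_j^\top$ with the first row of $\Xi_j$ equal to $e_1^\top$. Let $\xi_j^\star=(1,t_j^\star,x_j^\star,s_j^\star)$. Place the matrices $\Xi_j-\xi_j^\star e_1^\top$, $j\in\mathcal G$, side by side. The first row of the result is zero. Call its remaining row blocks $t^\top$, $Q$ and $V_0$, and let $Z$ consist of the blocks $t^\top$ and $Q$. We record four facts.

- The first column of the $j$th block of $Q$ is $M_j^{x0}-x_j^\star$. It therefore suffices to bound $\|W^{1/2}Q\|$.
- The two covariance bounds and the triangle inequality give $\|W^{-1/2}Q\|\le2\sqrt c$.
- Subtracting $s_j^\star e_1^\top$ changes at most $k$ rows. By (3b), Lemma 2 and summation over $j$, we have $V_0V_0^\top\in\mathcal K_{2k}$.
- The row $t^\top+a_i^\top Q+e_i^\top V_0$ is the concatenation of the rows $-g_{ij}^\top(\Xi_j-\xi_j^\star e_1^\top)$. By (2) and (3c), its norm is at most $\eta:=\nu\sqrt{n'}$.

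Let $U$ have rows $\sqrt{\omega_i}\,(1,a_i^\top)$, and obtain $V$ by multiplying row $i$ of $V_0$ by $\sqrt{\omega_i}$. Then $VV^\top\in\mathcal K_{2k}$, and every row of $UZ+V$ has norm at most $\eta$. Put
$$\Gamma=U^\top U+\rho\operatorname{diag}(0,I_r)=\operatorname{diag}(\bar\omega,W),\qquad w=\|\Gamma^{1/2}Z\|\ge\|W^{1/2}Q\|.$$

By (5), $\sqrt{2k}$ times the norm of any row of $UZ$ is at most $\sqrt\theta\,w$. Summing (5) over $i$ also shows that $2k\le m$. Lemma 2 now gives $\|V\|\le\sqrt\theta\,w+\eta\sqrt m$. Since $\|UZ+V\|\le\eta\sqrt m$, we obtain
$$\|UZ\|\le\sqrt\theta\,w+b,\qquad b:=2\eta\sqrt m .$$
On the other hand,
$$\|Q\|^2=\|(W^{1/2}Q)^\top(W^{-1/2}Q)\|\le2\sqrt c\,w .$$
Substituting both bounds into $w^2\le\|UZ\|^2+\rho\|Q\|^2$ yields
$$(1-\theta)w^2\le2\sqrt\theta\,bw+b^2+2\rho\sqrt c\,w .$$
If $(1-\sqrt\theta)w\le b$, then $(1-\theta)w\le2b$. Otherwise $w>0$ and $b^2\le(1-\sqrt\theta)bw$, so dividing by $w$ gives $(1-\theta)w\le2b+2\rho\sqrt c$. The claim follows in both cases. ∎

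The proof bounds all of $Z$, and hence $V_0$. Thus the sublevel sets of program (3) are compact, and its minimum is attained.

**Lemma 4.** *Let $P$ have row blocks $P_\parallel$ and $P_\perp$, and let $W\succ0$. Suppose that $P_\parallel P_\parallel^\top\preceq cW$, $\hat P\hat P^\top\preceq cW$ and $\|W^{1/2}(\hat P-P_\parallel)\|\le w$. Then*
$$\max\left\{\|\hat P^\top\hat P-P^\top P\|,\ \left\|P-\begin{bmatrix}\hat P\\0\end{bmatrix}\right\|^2\right\}\le2\sqrt c\,w+\|P_\perp\|^2 .$$

*Proof.* Let $\Delta=\hat P-P_\parallel$. We have
$$\hat P^\top\hat P-P^\top P=\Delta^\top\hat P+P_\parallel^\top\Delta-P_\perp^\top P_\perp .$$
Inserting $W^{1/2}W^{-1/2}$ bounds each of the first two terms by $\sqrt c\,w$. In the same way, $\|\Delta^\top\Delta\|\le2\sqrt c\,w$. The second quantity in the statement equals $\|\Delta^\top\Delta+P_\perp^\top P_\perp\|$. ∎

#### A.1.3 Sampling

We use two published facts. First, for a fixed symmetric $H$ and independent random symmetric matrices $Y_i$,
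$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{Y_i}\Big)$$
[16]. Second, the expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement [18].

**Lemma 5.** *Let $z_1,\dots,z_T$ satisfy $\|z_i\|^2\le L/T$ and $C:=\sum_iz_iz_i^\top\preceq I$. Let $\bar d\ge\max\{1,\operatorname{tr}C\}$ and $\tau\in(0,1)$. With probability at least $1-8\bar d\,e^{-mh(\tau)/L}$,*
$$\sum_{i\in\mathcal I}z_iz_i^\top+\frac mT(I-C)\succeq\frac{\tau m}TI .$$

*Proof.* Put $a=m/L$, $\gamma=\log(1/\tau)$ and $g=\gamma-1+\tau\ge0$. Let $B_i=(T/L)z_iz_i^\top\preceq I$ and
$$Z=\gamma\Big(aC-\sum_{i\in\mathcal I}B_i\Big).$$
Then $\mathbb EZ=0$. If the conclusion fails, then $Z$ has an eigenvalue exceeding $x:=\gamma a(1-\tau)=ag+ah(\tau)$.

For a uniformly random index $i$, convexity on $[0,1]$ gives $\mathbb Ee^{-\gamma B_i}\preceq I-(1-\tau)C/L$. Hence $\log\mathbb Ee^{-\gamma B_i}\preceq-(1-\tau)C/L$. The two facts above give $\mathbb E\operatorname{tr}e^Z\le\operatorname{tr}e^{agC}$.

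Let $\psi(y)=e^y-1-y\ge0$. Since $\mathbb EZ=0$ and $0\preceq C\preceq I$,
$$\mathbb E\operatorname{tr}\psi(Z)\le\operatorname{tr}(e^{agC}-I)\le\bar d\,e^{ag}.$$
If $ah(\tau)<2$, the lemma is vacuous because $8>e^2$. Otherwise $x\ge2$, so $\psi(x)\ge e^x/2$. Markov's inequality then bounds the failure probability by $2\bar d\,e^{-ah(\tau)}$. ∎

#### A.1.4 Indistinguishable configurations

**Lemma 6.** *Fix integers $m\ge1$, $k\ge0$ and $d\ge3$, and reals $K>d+1$ and $\zeta>0$. Let $\pi=\Pr[\operatorname{Bin}(m,1/K)\le2k]$. For each large even $T$, there is a distribution on configurations in $\mathbb R^d$, all satisfying*
$$\operatorname{rank}D=d+2,\qquad\mu(D)(d+2)\le K+2,\qquad L_\lambda\le1+\frac{K\zeta}{\zeta+\lambda}\quad(\lambda\ge0),$$
*with the following property. There is an adversary with $\nu=0$ that leaves the last sampled anchor uncorrupted and forces every estimator to have $\|\hat X-X^\star\|>\zeta/3$ with probability at least $1-e^{-(d-2)\pi}-o(1)$ as $T\to\infty$.*

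*If each row is also limited to $\alpha n$ outliers, an adversary can still force $\hat X\ne X^\star$ with this probability.*

*Proof.* **Construction.** Let $n_0=2\lceil T/(2K)\rceil$ and $b=\sqrt{\zeta/n_0}$. Divide the indices into groups $0,\dots,d-1$ of size $n_0$ and a group $d$ of even size $T-dn_0\ge n_0$. Put group $0$ at the origin. For each $g\ge1$, independently put a uniformly random half of group $g$ at $be_g$ and the other half at $-be_g$.

The indicator of group $0$, the indicator of its complement and the $d$ coordinate functions are mutually orthogonal. They span the column space of the matrix $V$ in Lemma 1. Hence $\operatorname{rank}D=d+2$ and
$$\mu(D)(d+2)\le\frac T{n_0}+\frac T{T-n_0}\le K+2 .$$
Formula (4) gives $L_\lambda\le1+Tb^2/(\zeta+\lambda)\le1+K\zeta/(\zeta+\lambda)$.

**A weak group.** Call a group $g\in\{1,\dots,d-1\}$ *weak* if it contains at most $2k$ anchors and does not contain the last one. Given the last anchor, at least $d-2$ groups are eligible. As $T\to\infty$, their anchor counts converge to coordinates of a multinomial vector, each distributed as $\operatorname{Bin}(m-1,1/K)$. Multinomial counts are negatively associated [20], so the probability that they all exceed $2k$ is at most the product of the individual probabilities. Thus a weak group exists with probability at least $1-(1-\pi)^{d-2}-o(1)$.

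**The attack.** Take the first weak group $g$, and split its anchors into two sets of size at most $k$. For each target in the group, report its distances to the first set as if it were at $be_g$, and to the second set as if it were at $-be_g$. At most $k$ of these reports are false. Its distances to all other anchors do not depend on its sign.

Condition on the anchors, on the estimator's randomness, and on all signs except those of the targets in group $g$. The data and $\hat X$ are now fixed. Let $v,v'\in\{\pm1\}^{n_0}$ be two conditionally independent draws of the group's sign vector. Outside at most $m$ fixed coordinates, each is a uniformly random arrangement of signs whose sum has modulus at most $m$. Two distinct such coordinates have $\mathbb Ev_iv_l=O(1/n_0)$. Therefore $\mathbb E\langle v,v'\rangle^2=O(n_0)$, uniformly in the conditioning.

Restricting the two Gram matrices to group $g$ and double centering gives $b^2vv^\top$ and $b^2v'v'^\top$. These operations do not increase the spectral norm. So the Gram matrices are at distance at least
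$$b^2\|vv^\top-v'v'^\top\|=\zeta\sqrt{1-\langle v,v'\rangle^2/n_0^2},$$
which exceeds $2\zeta/3$ with probability $1-o(1)$. If $p$ is the conditional probability that $\|\hat X-X^\star\|\le\zeta/3$, it follows that $p^2=o(1)$.

**Row sparsity.** If $k=0$, the attack has no outliers. If $k\ge1$, attack only the first $\lfloor\alpha n\rfloor$ targets of the group, or all of them if there are fewer. Condition also on the signs of the unattacked targets. The numbers of hidden plus and minus signs both tend to infinity in probability, and their arrangement is uniform. Since $X^\star$ determines $v$ up to sign, exact recovery has probability $o(1)$. ∎

### A.2 Proof of main results

**Proof of Theorems 1 and 2.** Let $\bar\lambda=\max\{\lambda,\nu T\}$, $\rho_0=\bar\lambda m/T$ and $c_0=T/(\tau m)$. By Lemma 1, we may apply Lemma 5 to $z_i=H_{\bar\lambda}^{-1/2}u_i$ with $\bar d=d_\lambda$. With the stated probability,
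$$H_{\bar\lambda}\preceq c_0\Big(\sum_{i\in\mathcal I}u_iu_i^\top+\rho_0\Lambda\Big).$$
This event does not involve $S^\star$ or $N^\star$, and the inequality is invariant under rigid motions. In anchor-centric coordinates it reads
$$H_{\bar\lambda}\preceq c_0\operatorname{diag}\big(m,\ \Sigma+\rho_0I_r,\ \rho_0I_{d-r}\big).\tag{6}$$
If $\rho_0=0$, this forces $r=d$.

Inverting (6) shows that every point satisfies
$$\frac1m+x_j^{\star\top}(\Sigma+\rho_0I)^{-1}x_j^\star\le\frac L{\tau m}.\tag{7}$$
Since $2kL/(\tau m)\le\theta$ and $\rho_0\ge\nu m$, Step 2 selects $\rho\le\rho_0$. The diagonal blocks of (6) give
$$P_\parallel P_\parallel^\top\preceq c_0(\Sigma+\rho_0I),\qquad\|P_\perp\|^2\le c_0\rho_0=\bar\lambda/\tau.\tag{8}$$

Let $W=\Sigma+\rho I$, and let $c$ be the least nonnegative number with $P_\parallel P_\parallel^\top\preceq cW$. Then
$$c\rho\le\bar\lambda/\tau .$$
This is trivial if $\rho=0$. Otherwise it follows from (8) and $\Sigma+\rho_0I\preceq(\rho_0/\rho)W$.

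By (2), the matrices $M_j=\xi_j^\star\xi_j^{\star\top}$ are feasible for (3) with this $c$. An optimal solution therefore also satisfies (3d) with this $c$. By (3a), $M_j^{x0}(M_j^{x0})^\top\preceq M_j^{xx}$, so $\hat P\hat P^\top\preceq cW$. The anchor columns of $\hat P-P_\parallel$ vanish. Lemma 3 with unit weights, followed by Lemma 4, bounds the errors in both theorems by
$$\frac{4\big(c\rho+2\nu\sqrt{cmn}\big)}{1-\theta}+\frac{\bar\lambda}\tau.\tag{9}$$
Here $O$ is the inclusion of $\mathbb R^r$ as the span of the anchors.

Finally, $\nu m\le\rho$ and $\nu n\le\bar\lambda$ give $\nu^2cmn\le c\rho\bar\lambda\le(\bar\lambda/\tau)^2$. So (9) is at most $13\bar\lambda/(\tau(1-\theta))$. ∎

**Proof of Theorem 3.** (a) Choose $\tau\in(\beta,1)$ with $(1+\epsilon)h(\tau)\ge(1+\epsilon/2)h(\beta)$, and let $\theta=\beta/\tau$. By Lemma 1, Theorems 1 and 2 apply with $\lambda=0$. The failure probability is at most $8(d+1)d^{-1-\epsilon/2}=o(1)$.

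(b) Apply Lemma 6 with $K=L-2$, which exceeds $d+1$ for large $d$. It suffices to show that $d\pi\to\infty$, since a bound on the average failure probability is attained by some configuration.

If $m\le\frac12L\log d$, then $\pi\ge(1-1/K)^m\ge d^{-1/2-o(1)}$. Otherwise $a:=m/K\to\infty$ and $2k/a\to\beta$. For $\beta>1$, Markov's inequality gives $\pi\ge1-1/\beta-o(1)$. For $\beta<1$, we have $a,k=O(\log d)$ and $m,K\ge d$. Stirling's formula then gives
$$\pi\ge\binom m{2k}K^{-2k}(1-1/K)^{m-2k}=(1+o(1))\frac{e^{-a}a^{2k}}{(2k)!}=e^{-ah(\beta)+o(\log d)}\ge d^{-1+\epsilon-o(1)} .$$
In every case $d\pi\to\infty$. ∎

**Proof of Theorem 4.** (a) Suppose first that $\beta\ge1/8$. Apply Theorem 1 with $\tau=(1+\beta)/2$ and $\theta=\beta/\tau$. The error is at most $26\lambda/(1-\beta)=O(\mathcal R)$. The failure probability is at most
$$8Le^{-m(1-\beta)^2/(8L)}\le8Lm^{-4}\le1/m .$$

If $\beta<1/8$, let $z=\max\{4\beta,\,32L\log m/m\}\le1$. By Lemma 1, Theorem 1 applies at level $z\lambda$, with coherence bound $L/z$ and $\theta=\tau=1/2$. The error is at most $52z\lambda=O(\mathcal R)$. The failure probability is at most $8(L/z)m^{-4}\le1/m$.

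(b) For $K>L-1$, the choice $\zeta=\lambda(L-1)/(K-L+1)$ in Lemma 6 gives $L_\lambda\le L$. We use two values of $K$.

If $k\ge1$, take $K=m/(2k)=L/\beta$ and $d=6$. A binomial variable with integer mean has that mean as a median, so $\pi\ge1/2$ and $(d-2)\pi\ge2$. Since $1/L\le1-\beta$,
$$\zeta=\frac{\lambda\beta(1-1/L)}{1-\beta+\beta/L}\ge\frac7{16}\cdot\frac{\lambda\beta}{1-\beta}.$$

For any $k$, we may instead take $K=4m/\log m$ and $d=\lceil K\rceil-2$. Then $\pi\ge e^{-2m/K}=m^{-1/2}$, so $(d-2)\pi\ge2\sqrt m/\log m\ge2$. Here
$$\zeta\ge\frac7{32}\cdot\frac{\lambda L\log m}m .$$

In each case the error exceeds $\zeta/3$ with probability at least $1-e^{-2}-o(1)>3/4$. Choosing the construction with the larger $\zeta$ proves the claim. ∎

**Proof of Theorem 5.** Put $L=d_\lambda/\epsilon>1$ and $\rho=\lambda m/T$. Call weights $\omega\in[0,1]^{\mathcal A}$ on an index set $\mathcal A$ *$(\ell,\gamma)$-admissible* if
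$$\omega_iu_iu_i^\top\preceq\ell\Big(\sum_{l\in\mathcal A}\omega_lu_lu_l^\top+\gamma\Lambda\Big)\qquad(i\in\mathcal A).$$
These are linear matrix inequalities, invariant under rigid motions. Their solution set is nonempty, compact and closed under coordinatewise maxima. It therefore has a greatest element, found by maximizing $\sum_i\omega_i$.

**Weights for the analysis.** Let $\omega^\circ$ be the greatest $(L/T,\lambda)$-admissible weighting of $[T]$. By (4), sufficiently small constant weights are admissible. Hence $H^\circ=\sum_i\omega_i^\circ u_iu_i^\top+\lambda\Lambda$ is positive definite, and admissibility says that each score $\omega_i^\circ u_i^\top(H^\circ)^{-1}u_i$ is at most $L/T$.

If $\omega_i^\circ<1$, its score equals $L/T$, since otherwise this weight could be increased. The scores sum to $d+1-\lambda\operatorname{tr}((H^\circ)^{-1}\Lambda)$, which is at most $d_\lambda$ because $H^\circ\preceq H_\lambda$. Thus at most $\epsilon T$ weights are below one. Let $\mathcal G^\circ$ be the set of targets of weight one.

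Apply Lemma 5 to $z_i=\sqrt{\omega_i^\circ}(H^\circ)^{-1/2}u_i$ with $\tau=1/2$. With the stated probability,
$$H^\circ\preceq\frac{2T}m\Big(\sum_{i\in\mathcal I}\omega_i^\circ u_iu_i^\top+\rho\Lambda\Big).\tag{10}$$
On this event, the restriction of $\omega^\circ$ to $\mathcal I$ is $(2L/m,\rho)$-admissible.

**The algorithm.** From $E$, compute the greatest $(1/(4k),\rho)$-admissible weighting $\omega$ of the anchors, taking unit weights if $k=0$. Since $8kL\le m$, we have $\omega\ge\omega^\circ$ on $\mathcal I$. So (10) also holds with $\omega$ on its right side.

Move the origin to the $\omega$-weighted centroid, and put $W=\sum_i\omega_ia_ia_i^\top+\rho I$. Then (5) holds with $\theta=1/2$. The diagonal blocks of (10) give
$$\sum_{j\in\mathcal G^\circ}x_j^\star x_j^{\star\top}\preceq\frac{2T}mW,\qquad\|P_\perp(:,\mathcal G^\circ)\|^2\le2\lambda .$$
Now find matrices $M_j\succeq0$ satisfying (3b), (3c) and
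$$M_j^{00}\le1,\qquad\sum_jM_j^{00}\ge n-\epsilon T,\qquad\sum_jM_j^{xx}\preceq\frac{2T}mW .$$
This system is feasible: use $\xi_j^\star\xi_j^{\star\top}$ on $\mathcal G^\circ$ and zero elsewhere. In any solution, all but $2\epsilon T$ targets have $M_j^{00}\ge1/2$. Output $M_j^{x0}/M_j^{00}$ for these targets and zero for the others.

**The error.** Let $\mathcal G=\{j\in\mathcal G^\circ:M_j^{00}\ge1/2\}$, so that $|\mathcal G|\ge n-3\epsilon T$. On $\mathcal G$, the matrices $M_j/M_j^{00}$ satisfy the hypotheses of Lemma 3 with $c=4T/m$ and $\nu=0$. Lemmas 3 and 4 bound the error by $8c\rho+2\lambda=34\lambda$. ∎

## B Computational complexity

Let $T\ge3$ and $q=\max\{1,\lfloor T/(m\log T)\rfloor\}$. Assign the targets independently and uniformly to $q$ batches, and solve (3) separately on each batch. With high probability every batch has $O(m\log T)$ targets, so the total cost is $T\cdot\operatorname{poly}(m,\log T)$.

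**Proposition 1.** *Theorems 1 and 2 hold for the batched algorithm with $61$ in place of $13$, and with an additional failure probability of at most $T^{-6}$.*

*Proof.* We may assume that $q\ge2$. We may also assume that $L\le m$, since otherwise the probability bound is vacuous. Condition on (6). By (7) and (8), the vectors $z_j=(\Sigma+\rho_0I)^{-1/2}x_j^\star$ satisfy $\|z_j\|^2\le1/\tau$ and $\sum_jz_jz_j^\top\preceq c_0I$.

We use the following matrix Chernoff bound [16]. Suppose that independent positive semidefinite $r\times r$ matrices have norm at most $R$, and that their sum has expectation of norm at most $a$. Then the norm of the sum exceeds $e^2a$ with probability at most $re^{-e^2a/R}$.

Apply this to each batch with $R=1/\tau$ and $a=c_0/q\ge(\log T)/\tau\ge1$. Except with probability $qmT^{-7}\le T^{-6}$, every batch $\mathcal B$ satisfies
$$\Sigma+\sum_{j\in\mathcal B}x_j^\star x_j^{\star\top}\preceq\frac{9c_0}q(\Sigma+\rho_0I).$$
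Let $c_{\mathcal B}$ be the least nonnegative number for which the left side is at most $c_{\mathcal B}W$, and put $c=\sum_{\mathcal B}c_{\mathcal B}$. As in the proof of Theorem 1, $c\rho\le9\bar\lambda/\tau$, and both $P_\parallel P_\parallel^\top$ and $\hat P\hat P^\top$ are at most $cW$.

The squared spectral norm of a horizontal concatenation is at most the sum of the squared norms of its blocks. Lemma 3 on each batch and Minkowski's inequality therefore give
$$\|W^{1/2}(\hat P-P_\parallel)\|\le\frac{2\big(\rho\sqrt c+2\nu\sqrt{mn}\big)}{1-\theta}.$$
So (9) holds with this $c$. Since $\nu\sqrt{cmn}\le\sqrt{c\rho\bar\lambda}\le3\bar\lambda/\tau$, it is at most $61\bar\lambda/(\tau(1-\theta))$. ∎
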